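# The exact threshold for finding directed hidden cliques one row at a time

Claude

*Autonomous unpublished manuscript*

Many algorithms for the hidden clique problem, including the removal algorithms of Feige and Ron, repeatedly extract a little information from each row of the adjacency matrix. We determine the limit of this approach in the directed version of the problem. An algorithm may ask arbitrary, adaptively chosen yes/no questions about single rows, and its computation is unrestricted. Let the clique have size $c\sqrt n$. If $c>1/\sqrt e$, a constant number of questions per row suffice to find it. If $c<1/\sqrt e$, then $n^{1/300}$ questions per row do not suffice to find even one of its vertices, or to detect it with vanishing error. The earlier lower bound of Chen and Grossman for such algorithms applies to cliques of size $n^{1/4-\epsilon}$. As a consequence, the directed versions of all three algorithms of Feige and Ron fail for $c<1/\sqrt e$. We do not resolve the undirected case, in which every edge appears in two rows.

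**Keywords:** random graphs, hidden clique, broadcast protocols, lower bounds

## 1 Introduction

In the hidden clique problem, a random set $K$ of $k$ vertices is turned into a clique in an otherwise random graph on $n$ vertices, and the task is to recover $K$. Kucera (1995) showed that the degrees reveal $K$ when $k$ is a large multiple of $\sqrt{n\log n}$. Alon et al. (1998) used an eigenvector to reach $k=c\sqrt n$.

Feige and Ron (2010) showed that for large $c$ it suffices to repeatedly remove a vertex of lowest degree. This algorithm is called LDR. They also experimented with two relatives: LDRM, which removes many vertices at once, and TPMR, which first performs a few steps of the power method. The observed value of $c$ decreased slowly with $n$. They asked whether these algorithms find cliques of size $o(\sqrt n)$, and suspected instead that $c$ has a limit larger than $1/2$. Dekel et al. (2014) later reached $c=1.261$ in linear time, and Gheissari et al. (2023) gave a related gradient descent algorithm.

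Deshpande and Montanari (2015) reached every $c>1/\sqrt e\approx0.607$ in nearly linear time by message passing. They asked whether this constant has a meaning beyond their algorithm, and proved an analogous threshold for local algorithms on sparse locally tree-like graphs. Sharp limits for related estimation problems are known for a bounded number of first order iterations (Celentano et al. (2020)) and for low degree polynomials (Sohn and Wein (2025)). On the other hand, Kunisky and Mao (2026) find cliques with $c>0.332$ in essentially the time of a matrix multiplication. Thus, if the matrix multiplication exponent is 2, then $1/\sqrt e$ is not a barrier for nearly linear time. This suggests looking for the meaning of the constant in the way an algorithm accesses the graph.

What the removal algorithms have in common is that each vertex looks at its own row and reports a small amount of information. Chen and Grossman (2019) studied arbitrary algorithms of this form on directed graphs. They proved that $n^{o(1)}$ broadcast bits per vertex cannot detect a clique of size $n^{1/4-\epsilon}$. For bipartite versions of the problem there are lower bounds up to $k=n^{1/2-\epsilon}$ for statistical algorithms (Feldman et al. (2017)) and for small memory streaming algorithms (Garg et al. (2026)). None of these bounds addresses $k=c\sqrt n$.

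### 1.1 Our results

We use the directed model of Chen and Grossman. The input is an $n\times n$ matrix $X$ with rows $X_v$, where $X_v(u)=1$ if there is an arc from $v$ to $u$ and $X_v(u)=-1$ otherwise. The diagonal is never used. Under the null distribution $Q$ the entries are independent and uniform. Under the planted distribution $P$ we also choose a uniform set $K$ of size $k$, and set $X_v(u)=1$ for all $u,v\in K$.

A *row algorithm* adaptively asks at most $n^4$ questions. A question consists of a vertex $v$ and an arbitrary Boolean function of $X_v$. The sequence of answers is the *transcript*, and the output is an arbitrary function of it.

The algorithm has *load* at most $T$ if, for every $v$ and every fixing of the other rows, at most $2^T$ transcripts occur as $X_v$ varies. This holds if every row is asked at most $T$ questions. It also allows a row to be asked many questions, provided that it seldom says yes. A randomized algorithm is a distribution over deterministic algorithms of the given load. *With high probability* means with probability $1-o(1)$.

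For $0<c<1/\sqrt e$, let $\lambda_*<1$ be the smaller root of $\lambda=c^2e^{\lambda}$.

**Theorem 1** *Fix $0<c<1/\sqrt e$ and $\gamma>0$. Let $k\le c\sqrt n$, and consider any row algorithm of load at most $n^{1/300}$ in the directed model.*

*(a) If it outputs a list of at most $n^{1/2-\gamma}$ vertices, then with high probability none of them is in $K$.*

*(b) If it outputs a unit vector $z$, then with high probability $\langle z,1_K\rangle\le\sqrt{\lambda_*}+\gamma$.*

*(c) Every event $E$ determined by the transcript satisfies $P(E)\le C\sqrt{Q(E)}+o(1)$, where $C$ depends only on $c$. In particular, the algorithm cannot distinguish $P$ from $Q$ with vanishing error.*

Part (b) limits what can be gained by removing vertices. A set $S$ that survives the removals has $|S\cap K|\le(\sqrt{\lambda_*}+\gamma)\sqrt{|S|}$ with high probability, however the vertices were ranked. Both $1/\sqrt e$ and $\lambda_*$ are best possible.

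**Theorem 2** *Fix $c>0$ and let $k=\lceil c\sqrt n\rceil$ in the directed model.*

*(a) If $c>1/\sqrt e$, some row algorithm that asks $O(1)$ questions per row outputs $K$ with high probability.*

*(b) If $c<1/\sqrt e$ and $\gamma>0$, some row algorithm that asks $O(1)$ questions per row outputs a unit vector $z$ with $\langle z,1_K\rangle\ge\sqrt{\lambda_*}-\gamma$ with high probability.*

So the required load jumps from a constant to a power of $n$ at $k=\sqrt{n/e}$. Theorem 2 adapts the algorithm of Deshpande and Montanari, and our main contribution is Theorem 1. We have not optimized the exponent $1/300$.

**Corollary 3** *Run LDR, LDRM or TPMR in the directed model, with out-neighbors in place of neighbors. If $k\le c\sqrt n$ for a fixed $c<1/\sqrt e$, the output equals $K$ with probability $o(1)$.*

This answers the question of Feige and Ron for directed graphs. Our proof needs the rows to be independent given $K$, so it does not answer their question for undirected graphs.

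Section 2 discusses the scope of the model and proves Corollary 3. Theorem 1 is proved in Section 3, and Theorem 2 in Section 4.

## 2 Which algorithms does the lower bound cover?

1. **Broadcast protocols.** Every vertex knows its row and broadcasts at most $T$ bits, in any adaptive order. The load is at most $T$.

2. **Matrix–vector iterations.** Suppose that $y$ is a known vector whose entries are integers of $O(\log n)$ bits. The product of the adjacency matrix with $y$ can be learned exactly with $O(\log n)$ questions per row. Any computation is allowed between products.

3. **LDRM and TPMR.** These algorithms have $O(\log n)$ removal steps, each deleting a constant fraction of the vertices. Let $A$ be the $0/1$ adjacency matrix of the current subgraph. The ranking and the stopping test in a step are determined by the integer vectors $A\mathbf 1,A^2\mathbf 1,\dots,A^j\mathbf 1$ for a constant $j$. The final inclusion phase asks each removed vertex whether it has arcs to all current members of the output. The load is $O(\log^2n)$.

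4. **LDR.** To find the next vertex to remove, go over $d=0,1,2,\dots$, and ask the remaining vertices in order whether their current out-degree is $d$. Stop at the first yes. The value of $d$ also tells whether the remaining graph is a clique. Counting the inclusion phase, each row is asked $O(n^2)$ questions and says yes at most twice. The load is therefore $O(\log n)$.

5. **Undirected graphs stored once.** Suppose that each pair of vertices of an undirected instance is assigned in advance to one endpoint, and only that endpoint sees it. This is the directed model with half of the entries ignored, so Theorem 1 applies.

Corollary 3 follows from items 3 and 4, by applying Theorem 1(a) to the first vertex of the output.

Some bound on the load is needed. With $O(\sqrt n\log n)$ questions per row one can read a subgraph that contains more than $3\log_2 n$ vertices of $K$, and finish by exhaustive search (compare Rácz and Schiffer (2020)). Similarly, the method of Alon et al. (1998) for lowering $c$ tries about $\sqrt n$ guesses for a clique vertex, and reads a whole column for each.

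## 3 The lower bound

### 3.1 Intuition

Suppose that, given the transcript, each vertex $u$ belongs to $K$ independently with probability $p_u$. The row of a clique vertex then looks like a vector of independent signs with means $p_u$. Its likelihood ratio has second moment about $e^{|p|^2}$, and no summary of the row has a larger one. The probability that $v\in K$ is about $c/\sqrt n$ times the likelihood ratio of the answers of $v$. So we expect $|p|^2\le c^2e^{|p|^2}$. This is the recursion of Deshpande and Montanari. For $c<1/\sqrt e$ it prevents $|p|^2$ from crossing $\lambda_*$.

There are three gaps in this argument. The posterior distribution of $K$ need not be a product distribution. The answers of a row influence the later questions to all rows. Finally, a lucky guess of a clique vertex lets the algorithm win, so a plain second moment calculation is dominated by rare events.

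We handle these by modifying the planted distribution. A clique vertex is *frozen* when its likelihood ratio is about to violate a certain inequality, and from then on it answers like a vertex outside the clique. The inequality bounds powers of the likelihood ratio by martingales. This lets us bound moments of the posterior in spite of adaptivity.

The main step, Proposition 8, shows that these moment bounds make violations very unlikely. It finds, inside any large family of violating cliques, a subfamily that a single row cannot tell apart from a product distribution. It follows that with high probability no vertex is frozen, and so the modification was immaterial.

Several ingredients are borrowed. Truncated likelihood ratios were used against adaptive matrix–vector queries by Simchowitz et al. (2018). Lemma 4 is a version of the level-$d$ inequality. Lemma 5 uses Maurey's sampling method (Pisier (1981)). Lemma 6 combines exponential tilting with the maximal link argument of Alweiss et al. (2021). Lemma 7 uses the density restoring partition of Göös et al. (2017).

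### 3.2 Analysis of one row

Fix $c$ and $\gamma$ as in Theorem 1. The function $\lambda e^{-\lambda}$ is increasing on $[0,1]$. Hence we can fix $\lambda\in(\lambda_*,1]$ and $\epsilon>0$ such that
$$\sqrt\lambda<\sqrt{\lambda_*}+\gamma,\qquad \lambda_1:=c^2e^{\lambda+2\epsilon}<\lambda .$$
Fix also an integer $r\ge\max(250,2/\gamma)$. Implicit constants depend only on these parameters, and $n$ is sufficiently large. We use the following notation.

- $L=n^{1/250}$, $q=L/\sqrt n$, $\eta=L^{-6}$ and $M=\ln n$.
- $\theta=1_K$. For a vector $z$, $|z|$ is its Euclidean norm and $z^S=\prod_{u\in S}z_u$.
- $\mu$ is the uniform distribution on $\{\pm1\}^n$. A set $R\subseteq\{\pm1\}^n$ is *large* if $\mu(R)\ge2^{-L}$.
- For $z\in\mathbb R^n$, $\mu_z$ is the signed measure with density $\prod_u(1+z_ux_u)$ with respect to $\mu$. It has total mass 1, and is a probability distribution if $z\in[0,1]^n$. The row of a clique vertex has distribution $\mu_\theta$.
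- $\omega_z=\frac1n\mu+(1-\frac1n)\mu_z$ and $F_R(z)=\omega_z(R)/\mu(R)$. Equivalently, $F_R(z)=\int f_R\,d\mu_z$, where $f_R=\frac1n+(1-\frac1n)1_R/\mu(R)$.
- $W_R(K)=\max\{F_R(1_J):J\subseteq K,\ |J|\le L^{38}\}$.

Let $\nu$ be a finite measure on the possible cliques $K$, not necessarily of mass 1. We call $\nu$ *spread* if
$$\nu(S\subseteq K)\le Mq^{|S|}\quad\text{for every }S\subseteq[n].$$
We call it *flat* if
$$\nu\big(2\langle y,\theta\rangle>\lambda+|y|^2\big)\le e^{-L^{40}}\quad\text{for every }y\in[0,Lq]^n.$$
Both properties pass to restrictions of $\nu$.

**Lemma 4** *Let $R$ be large, let $y\in[0,1/2]^n$ vanish on a set $J$, and let $a=1_J+y$. There are coefficients $H_S$ such that, for every $\Delta\in\mathbb R^n$ vanishing on $J$,*
$$\frac{F_R(a+\Delta)}{F_R(a)}=1+\sum_{\emptyset\ne S\subseteq[n]\setminus J}H_S\Delta^S,$$
*and $\sum_{|S|=d}H_S^2\le(64L)^d$ for every $d\ge1$.*

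**Proof:** For $u\notin J$ let $\xi_u=x_u/(1+y_ux_u)$. Under $\mu_a$ these variables are independent, have mean zero, and lie in $[-2,2]$. Let $h=f_R/F_R(a)$. Then $E_{\mu_a}h=1$ and $0\le h\le n2^L\le4^L$. The density of $\mu_{a+\Delta}$ is that of $\mu_a$ times $\prod_{u\notin J}(1+\Delta_u\xi_u)$. So the expansion holds with $H_S=E_{\mu_a}[h\xi^S]$.

Let $Y=\sum_{|S|=d}H_S\xi^S$ and $V=\sum_{|S|=d}H_S^2$. Since $|Y|^L$ is convex in each $\xi_u$, its expectation can only increase if each $\xi_u$ is replaced by a uniform element of $\{\pm2\}$. The inequality of Bonami (1970) says that a degree $d$ polynomial in uniform signs has $L$-norm at most $(L-1)^{d/2}$ times its 2-norm. Therefore
$$V=E_{\mu_a}[hY]\le\big(E_{\mu_a}[h|Y|^L]\big)^{1/L}\le4(2\sqrt L)^d\sqrt V,$$
which gives $V\le16(4L)^d\le(64L)^d$. □

The next lemma controls a polynomial with bounded coefficients by linear tests.

**Lemma 5** *Let $1\le d\le L^4$, and let $|H_S|\le1$ for all $S$ of size $d$. There is a set of at most $e^{L^{22}}$ test vectors in $[-1,1]^n$ with the following property. If $\|\Delta\|_1\le\Lambda$ and $|\langle\chi,\Delta\rangle|\le\eta\Lambda$ for every test $\chi$, then $|\sum_{|S|=d}H_S\Delta^S|\le(2\eta\Lambda)^d$.*

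**Proof:** By scaling we may assume $\Lambda=1$. Write the polynomial as $\mathbf H(\Delta,\dots,\Delta)$, where $\mathbf H$ is a $d$-linear form with entries in $[-1,1]$. Let $b=\lceil L^{17}\rceil$, and let $\mathcal A$ be the set of averages of $b$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$. The tests are the nonzero vectors obtained by substituting members of $\mathcal A$ into all but one argument of $\mathbf H$, rescaled to have maximum norm 1. There are at most $d(2n+1)^{bd}\le e^{L^{22}}$ of them.

Consider the random vector that equals $\mathrm{sign}(\Delta_u)e_u$ with probability $|\Delta_u|$, and is 0 with the remaining probability. Let $a_1,\dots,a_d$ be independent averages of $b$ independent copies of it. Each $a_i$ lies in $\mathcal A$ and has mean $\Delta$. Put
$$N_i=\max_{u_{i+1},\dots,u_d}|\mathbf H(a_1,\dots,a_i,e_{u_{i+1}},\dots,e_{u_d})|,$$
so that $N_0\le1$.

Condition on $a_1,\dots,a_{i-1}$. Then $N_i$ is the maximum of at most $n^d$ quantities $|\langle z,a_i\rangle|$, where each $z$ is a multiple of a test and $\|z\|_\infty\le N_{i-1}$. Each mean $\langle z,\Delta\rangle$ has absolute value at most $\eta N_{i-1}$. By Hoeffding's lemma, the expected maximum deviation from the means is at most $N_{i-1}\sqrt{2\ln(2n^d)/b}\le\eta N_{i-1}$. Thus $EN_i\le2\eta\,EN_{i-1}$, and
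$$|\mathbf H(\Delta,\dots,\Delta)|=|E\,\mathbf H(a_1,\dots,a_d)|\le EN_d\le(2\eta)^d.\qquad\square$$

Next we find, inside a spread measure, a piece on which all linear tests are concentrated.

**Lemma 6** *Let $\nu_0$ be spread, with total mass at least $n^{-6}$. There are a set $J$ with $|J|\le L^{38}$, a vector $p\in[0,2q]^n$ vanishing on $J$, and a probability distribution $\nu'\le e^{L^{39}}\nu_0$ such that:*

*(i) under $\nu'$ we always have $J\subseteq K$, and $E\theta=1_J+p$;*

*(ii) $\nu'(S\subseteq K)\le(2q)^{|S|}$ for every $S$ disjoint from $J$;*

*(iii) $\nu'\big(|\langle\chi,\theta-1_J-p\rangle|>\eta\sqrt n\big)\le2e^{-L^{24}/2}$ for every $\chi\in[-1,1]^n$.*

**Proof:** Let $\beta=L^{36}$ and $Z(J,\zeta)=\sum_{K\supseteq J}\nu_0(K)e^{\langle\zeta,\theta\rangle}$. Choose $J\subseteq[n]$ and $\zeta\in[-4\beta q,4\beta q]^n$ to maximize
$$\Phi(J,\zeta)=(2q)^{-|J|}\,e^{-|\zeta|^2/2\beta}\,Z(J,\zeta).$$
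Let $\nu'(K)=\nu_0(K)e^{\langle\zeta,\theta\rangle}/Z(J,\zeta)$ for $K\supseteq J$, and define $p$ by (i).

Since $k\le\sqrt n$, we have $\langle\zeta,\theta\rangle\le4L^{37}$. Hence
$$n^{-6}\le\Phi(\emptyset,0)\le\Phi(J,\zeta)\le M2^{-|J|}e^{4L^{37}},$$
which gives $|J|\le L^{38}$. Also $Z(J,\zeta)\ge n^{-6-|J|}$, which gives $\nu'\le e^{L^{39}}\nu_0$. Comparing $\Phi(J\cup S,\zeta)$ with $\Phi(J,\zeta)$ proves (ii), and in particular $p_u\le2q$.

For $u\notin J$, the derivative of $\ln\Phi$ in $\zeta_u$ is $p_u-\zeta_u/\beta$. It points inward at both ends of the allowed interval, so $\zeta_u=\beta p_u\in[0,2\beta q]$.

In proving (iii) we may assume that $\chi$ vanishes on $J$. Let $s=\beta\eta/\sqrt n\le2\beta q$. The vectors $\zeta\pm s\chi$ are allowed, so maximality gives
$$E_{\nu'}e^{\pm s\langle\chi,\theta-p\rangle}\le e^{s^2|\chi|^2/2\beta}\le e^{\beta\eta^2/2}.$$
By Markov's inequality, each tail has probability at most $e^{-\beta\eta^2/2}=e^{-L^{24}/2}$. □

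The set $J$ in Lemma 6 may be chosen in the worst possible way. The quantity $W_R$ measures the resulting damage, and we show that it is usually negligible.

**Lemma 7** *Let $\nu$ be spread and let $R$ be large. Then $\nu(W_R(K)>2^{33})\le n^{-6}$. If membership in $R$ does not depend on coordinate $v$, then also*
$$\nu\big(v\in K,\ W_R(K)>e^{\epsilon/2}\big)\le qL^{-46}.$$

**Proof:** Let $D=L^{38}$ and $\kappa=L^{-39}$. Start with $R'=R$. As long as $\mu(R')>2^{-D}\mu(R)/n$, choose $U$ maximizing $e^{-\kappa|U|}\mu_{1_U}(R')$, and remove from $R'$ the nonempty piece
$$A=\{x\in R':x_u=1\text{ for all }u\in U\}.$$

Comparing with $U=\emptyset$ gives $e^{-\kappa|U|}\ge\mu(R')\ge e^{-D}$. So $|U|\le L^{77}$ and $q|U|\le L^{-47}$. If $R'$ does not depend on coordinate $v$, then $v\notin U$, and the next $R'$ does not depend on $v$ either. For every $J$, maximality gives
$$\mu_{1_J}(A)=2^{|J|-|U\cup J|}\mu_{1_{U\cup J}}(R')\le2^{|J\cap U|}e^{\kappa|J|}\mu(A).$$
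When $|J|\le D$, the final remainder has $\mu_{1_J}$-measure at most $\mu(R)/n$. Number the pieces, and let $\alpha_i=\mu(A_i)/\mu(R)$. Then $\sum_i\alpha_i\le1$ and
$$W_R(K)\le\frac2n+e^{1/L}\sum_i\alpha_i2^{|K\cap U_i|}.$$

If $W_R(K)>2^{33}$, the terms with $|K\cap U_i|\ge33$ must sum to more than 1. Their integral with respect to $\nu$ is at most $M\sum_{h\ge33}(2L^{-47})^h\le n^{-6}$. This proves the first claim.

If $W_R(K)>e^{\epsilon/2}$, then $\sum_i\alpha_i(2^{|K\cap U_i|}-1)\ge\epsilon/4$. Now $2^{|K\cap U_i|}-1$ counts the nonempty subsets of $U_i$ contained in $K$, and $v\notin U_i$. So its integral over $\{v\in K\}$ is at most $Mq((1+q)^{|U_i|}-1)\le2MqL^{-47}$. Markov's inequality proves the second claim. □

We now describe the history of one row. A *chain* is a sequence
$$\{\pm1\}^n=R_0\supseteq R_1\supseteq\dots\supseteq R_s=R$$
with $s\le n^4$, in which every $R_i$ and every $O_i=R_{i-1}\setminus R_i$ is large. Its likelihood ratio is $\ell(K)=\mu_\theta(R)/\mu(R)$.

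We want to bound $\ell^j$ by a martingale. A natural candidate is $F_R(j\theta)$, but it can be negative, so we modify it. For $z\in\mathbb R^n$ define
$$\Gamma_z=\prod_{i=1}^s\frac{\omega_z(R_i)^+}{\omega_z(R_i)^++\omega_z(O_i)^+},$$
where $x^+=\max(x,0)$ and $0/0=1/2$. Let $\hat K$ contain each vertex of $K$ independently with probability $\sigma=L^{-39}$, and let $\hat\theta=1_{\hat K}/\sigma$. For $j\in\{2,r\}$ put
$$m_j(K)=E_{\hat K}\big[\Gamma_{\theta+(j-1)\hat\theta}\big]/\mu(R).$$

Suppose that $R$ is split into two large parts, and the chain is extended by a part $A$ with probability $\mu(A)/\mu(R)$. Then the expected values of $\ell(K)$ and $m_j(K)$ are unchanged. For $m_j$, this is because the two possible new factors of $\Gamma_z$ sum to 1.

We call the chain *good for $K$* if $W_R(K)\le2^{33}$ and
$$\ell(K)^j\le e^{\binom j2(\lambda+\epsilon)}\,W_R(K)^{j-1}\,m_j(K)\qquad\text{for }j=2,r.\tag{1}$$
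The chain with $s=0$ is good for every $K$, since then $\ell=W_R=m_j=1$.

**Proposition 8** *Let $\nu$ be spread and flat. For every chain, the cliques $K$ for which it is not good have $\nu$-measure at most $2n^{-6}$.*

**Proof:** By Lemma 7 it suffices to show that (1) fails on measure less than $n^{-6}$. Suppose otherwise, and apply Lemma 6 to the restriction of $\nu$ to the cliques that violate (1). We obtain $J$, $p$ and $\nu'$. We shall find a clique in the support of $\nu'$ that satisfies (1), which is a contradiction. Probabilities below refer to drawing $K$ from $\nu'$ and then drawing $\hat K$.

*The norm of $p$.* Lemma 6(iii) with $\chi=p/2q$ shows that $\langle p,\theta\rangle\ge|p|^2-2L^{-5}$ with high probability. Flatness and $\nu'\le e^{L^{39}}\nu$ show that $2\langle p,\theta\rangle\le\lambda+|p|^2$ with high probability. Hence $|p|^2\le\lambda+o(1)$.

*The inequality for a product distribution.* For $j\in\{1,2,r\}$ let $a_j=1_J+jp$. Let $g(x)=\prod_u(1+p_ux_u)$. Uniformly for $|y|\le2q$ we have $(1+y)^j\le(1+jy)\exp\big((\binom j2+o(1))y^2\big)$. So Hölder's inequality gives, for $j=2,r$,
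$$F_R(a_1)^j=\Big(\int f_Rg\,d\mu_{1_J}\Big)^j\le F_R(1_J)^{j-1}\int f_Rg^j\,d\mu_{1_J}\le e^{\binom j2\lambda+o(1)}F_R(1_J)^{j-1}F_R(a_j).\tag{2}$$

*Replacing the clique by its mean.* Let $z_j=\theta+(j-1)\hat\theta$. Let $\Delta_j$ equal $z_j-jp$ outside $J$ and 0 on $J$. If $\hat K\cap J=\emptyset$, then $z_j=a_j+\Delta_j$.

For each $A\in\{R,O_1,\dots,O_s\}$ and each $j$, expand $F_A$ around $a_j$ by Lemma 4. Call a coefficient $H_S$ *small* if $|S|\le L^4$ and $|H_S|\le(L^4/\sqrt n)^{|S|}$. For each degree $d\le L^4$, apply Lemma 5 to the small coefficients of degree $d$, divided by $(L^4/\sqrt n)^d$. Altogether this produces at most $e^{L^{23}}$ tests, which do not depend on $K$ or $\hat K$. We may set their coordinates in $J$ to zero.

Let $\mathcal G$ be the event that $\hat K\cap J=\emptyset$, that $\|\hat\theta\|_1\le2\sqrt n$, and that every test $\chi$ satisfies
$$|\langle\chi,\theta-p\rangle|\le\eta\sqrt n,\qquad|\langle\chi,\hat\theta-\theta\rangle|\le\eta\sqrt n.$$
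The first requirement fails with probability at most $\sigma|J|\le1/L$. Given $K$, Hoeffding's inequality bounds the probability of $|\langle\chi,\hat\theta-\theta\rangle|>\eta\sqrt n$ by $2e^{-2\eta^2\sigma^2\sqrt n}=2e^{-2L^{35}}$, for any $\chi\in[-1,1]^n$. Taking $\chi=\mathbf 1$ handles the second requirement. Together with Lemma 6(iii) and a union bound, this shows that $\mathcal G$ holds with high probability.

Outside $J$ we have $\Delta_j=j(\theta-p)+(j-1)(\hat\theta-\theta)$. So on $\mathcal G$ the vector $\Delta_j$ satisfies the hypotheses of Lemma 5 with $\Lambda=3r\sqrt n$. The terms with small coefficients therefore sum, in absolute value, to at most $\sum_{d\ge1}(6r/L^2)^d=O(L^{-2})$.

We bound the other terms in expectation. Given $K$, the coordinates of $\Delta_j$ are independent, and the $u$th has expected absolute value at most $j\theta_u+jp_u$. By Lemma 6(ii), $E|\Delta_j^S|\le(4rq)^{|S|}$. For $d\le L^4$, Lemma 4 shows that the coefficients that are not small contribute at most
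$$(64L)^d(\sqrt n/L^4)^d(4rq)^d=(256r/L^2)^d.$$
For $d>L^4$, the Cauchy–Schwarz inequality bounds the contribution by
$$(64L)^{d/2}(en/d)^{d/2}(4rq)^d\le2^{-d}.$$
Write $\delta_j(A)=|\omega_{z_j}(A)-\omega_{a_j}(A)|$. We have shown that
$$E[\delta_j(A)1_{\mathcal G}]=O(L^{-2})\,\omega_{a_j}(A).\tag{3}$$
In particular, taking $j=1$ and $A=R$, with high probability
$$\ell(K)\le F_R(\theta)/(1-1/n)\le(1+o(1))F_R(a_1).\tag{4}$$

*The martingale.* Fix $j\in\{2,r\}$. Abbreviate $w=\omega_{a_j}$, which is a probability distribution, and $\omega=\omega_{z_j}$. Put
$$\mathcal E=\frac{\delta_j(R)}{w(R)}+\sum_{i=1}^s\frac{\delta_j(O_i)}{w(R_{i-1})}.$$
We have $\sum_iw(O_i)/w(R_{i-1})\le\ln(1/w(R))\le2L$. So (3) gives $E[\mathcal E1_{\mathcal G}]=O(1/L)$, and with high probability $\mathcal E\le L^{-1/2}$. Assume that this holds.

The set $R_i$ is the disjoint union of $R,O_{i+1},\dots,O_s$. Hence $|\omega(R_i)-w(R_i)|\le\mathcal E\,w(R_i)$, and in particular $\omega(R_i)\ge w(R_i)/2>0$. The negative part of $\omega(O_i)$ is at most $\delta_j(O_i)$. So the $i$th factor of $\Gamma_{z_j}$ is at least
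$$\frac{\omega(R_i)}{\omega(R_{i-1})+\delta_j(O_i)}\ge\frac{\omega(R_i)}{\omega(R_{i-1})}\exp\Big(-\frac{2\delta_j(O_i)}{w(R_{i-1})}\Big).$$
The product telescopes, and gives $\Gamma_{z_j}\ge(1-\mathcal E)e^{-2\mathcal E}w(R)$.

Since $\Gamma_{z_j}$ is always nonnegative, averaging over $\hat K$ shows that with high probability over $K$,
$$m_j(K)\ge(1-o(1))F_R(a_j).\tag{5}$$
Finally, $J\subseteq K$ and $|J|\le L^{38}$, so $F_R(1_J)\le W_R(K)$. Inequalities (2), (4) and (5) now imply (1) for some $K$ in the support of $\nu'$. □

### 3.3 Analysis of the whole algorithm

All our bounds are uniform over deterministic algorithms, so randomized algorithms are handled by averaging. At any moment, let $R_v$ be the set of rows consistent with the answers given by $v$ so far. This set does not depend on coordinate $v$. A question to $v$ splits $R_v$ into two parts.

We call an algorithm *proper* if both parts are always large. The successive values of $R_v$ then form a chain. We first treat proper algorithms, and remove this assumption at the end.

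Under $Q$, given the answers so far, the rows are independent and uniform on the sets $R_v$. For a complete transcript $\pi$,
$$P(K,\pi)=\Pr[K]\,Q(\pi)\prod_{v\in K}\ell_v(K),$$
where $\Pr[K]=\binom nk^{-1}$ and $\ell_v$ is the likelihood ratio of the chain of $v$.

Fix $K$. For each $v\in K$ we keep a *recorded chain*, which initially has length zero. When a question is put to $v$ and $v$ is not frozen, examine both possible extensions of its chain. If both are good for $K$, record the one given by the answer. Otherwise declare $v$ *frozen*, and never change its recorded chain again.

Let $\tilde R_v$, $\tilde\ell_v$ and $\tilde m_{v,j}$ refer to the recorded chain, which is always good for $K$. Thus, for a constant $B\ge1$,
$$\tilde\ell_v^{\,j}\le B\,\tilde m_{v,j}\qquad(j=2,r).\tag{6}$$
Call $v\in K$ *exceptional* if $W_{\tilde R_v}(K)>e^\epsilon$ at the end of the run. Let $K^\circ$ be the set of the other vertices of $K$. By (1),
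$$\tilde\ell_v^{\,2}\le e^{\lambda+2\epsilon}\,\tilde m_{v,2}\qquad(v\in K^\circ).\tag{7}$$

The decision to freeze is made before the answer is seen. So under $Q$, each of $\tilde\ell_v$ and $\tilde m_{v,j}$ is a nonnegative martingale that starts at 1 and changes only at questions to $v$. We call any process with these properties a *$v$-martingale*. A product of $v$-martingales for distinct vertices $v$ has expectation 1, because only one factor changes in each step. In particular,
$$\tilde P(K,\pi)=Q(\pi)\nu_\pi(K),\qquad\text{where }\ \nu_\pi(K)=\Pr[K]\prod_{v\in K}\tilde\ell_v(K),$$
is a probability distribution. It agrees with $P$ on the pairs $(K,\pi)$ in which no vertex is frozen.

Let $t=L^{41}$, $\rho=c/\sqrt n$ and $\tau=1/(n\rho^r)$. Define
$$Z_\pi=\sum_K\nu_\pi(K),\qquad N_\pi=\sum_St^{|S|}\nu_\pi(S\subseteq K^\circ)^2,\qquad N'_\pi=\sum_S\tau^{|S|}\nu_\pi(S\subseteq K)^r.$$

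**Lemma 9** *We have $E_QZ_\pi^2\le e^B$, $E_QN_\pi\le e^{B+t\lambda_1}$ and $E_QN'_\pi=O(1)$.*

**Proof:** Expanding the square gives
$$N_\pi=\sum_{K_1,K_2}\nu_\pi(K_1)\nu_\pi(K_2)(1+t)^{|K_1^\circ\cap K_2^\circ|}.$$
Fix $K_1$ and $K_2$, and collect the factors that belong to each vertex $v$. A vertex in exactly one of the two sets contributes a $v$-martingale. By (6) and (7), a vertex in both contributes at most
$$(B+te^{\lambda+2\epsilon})\,\frac{\tilde m_{v,2}(K_1)+\tilde m_{v,2}(K_2)}2,$$
and the fraction is a $v$-martingale.

Put $x=B+te^{\lambda+2\epsilon}$, and note that $\Pr[S\subseteq K]\le\rho^{|S|}$. For independent uniform $K_1,K_2$ we get
$$E_QN_\pi\le E(1+x)^{|K_1\cap K_2|}\le(1+\rho^2x)^n\le e^{B+t\lambda_1}.$$
The same calculation with $t=0$ bounds $E_QZ_\pi^2$.

Similarly, $N'_\pi$ is a sum over $K_1,\dots,K_r$ of $(1+\tau)^{|K_1\cap\dots\cap K_r|}\prod_i\nu_\pi(K_i)$. If $v$ lies in at least two of the sets, the product of its likelihood ratios is at most $1+\sum_{i:v\in K_i}\tilde\ell_v(K_i)^r$. By (6), this is at most $B'=1+rB$ times a $v$-martingale. Writing $\theta^i=1_{K_i}$, we obtain
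$$E_QN'_\pi\le E\prod_v\Big(1+B'\sum_{i<i'}\theta^i_v\theta^{i'}_v+B'\tau\prod_i\theta^i_v\Big)\le\Big(1+B'r^2\rho^2+\frac{B'}n\Big)^n=O(1).$$
The second inequality follows by expanding the product and using $\Pr[S\subseteq K_i]\le\rho^{|S|}$. □

By the Cauchy–Schwarz inequality, every set $E$ of transcripts satisfies
$$\tilde P(E)=E_Q[Z_\pi1_E]\le e^{B/2}\sqrt{Q(E)}.\tag{8}$$
Call $\pi$ *regular* if $N_\pi\le Me^{t\lambda_1}$ and $N'_\pi\le M$. By Lemma 9 and Markov's inequality, $\pi$ is regular with high probability under $Q$. By (8), the same is true under $\tilde P$.

**Lemma 10** *Let $\pi$ be regular. Then $\nu_\pi(S\subseteq K)\le M(\rho n^{1/r})^{|S|}$ for every $S$, so $\nu_\pi$ is spread. Moreover, after discarding cliques of total measure $O(L^{-41})$, the remaining measure $\nu^\circ_\pi$ is flat.*

**Proof:** The first claim follows from $N'_\pi\le M$ and $r\ge250$.

The set $\tilde R_v$ is one of the nested sets in the chain of $v$ along $\pi$. Divide these sets into $O(L)$ classes, so that measures within a class differ by a factor of at most $e^{\epsilon/2}$. If $R^+$ is the largest set in the class of $R$, then $f_R\le e^{\epsilon/2}f_{R^+}$. So if $v$ is exceptional, then $W_{R^+}(K)>e^{\epsilon/2}$ for one of $O(L)$ sets $R^+$ that do not depend on $K$.

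By Lemma 7, the number of exceptional vertices has integral at most $n\cdot O(L)\cdot qL^{-46}=O(\sqrt nL^{-44})$. Discard the cliques with more than $\sqrt n/L^3$ exceptional vertices. They have measure $O(L^{-41})$.

Let $y\in[0,Lq]^n$. For a remaining clique, the exceptional vertices contribute at most $1/L$ to $\langle y,\theta\rangle$. Also $\sum_{u\in K}(ty_u)^2\le1$. Hence
$$\prod_{u\in K^\circ}(1+ty_u)\ge\exp\big(t\langle y,\theta\rangle-t/L-1\big).$$
On the other hand, the Cauchy–Schwarz inequality gives
$$\sum_K\nu_\pi(K)\prod_{u\in K^\circ}(1+ty_u)=\sum_St^{|S|}y^S\nu_\pi(S\subseteq K^\circ)\le\sqrt{N_\pi}\,e^{t|y|^2/2}.$$
Therefore
$$\nu^\circ_\pi\big(2\langle y,\theta\rangle>\lambda+|y|^2\big)\le\sqrt M\exp\big(-t(\lambda-\lambda_1)/2+t/L+1\big)\le e^{-L^{40}}.\qquad\square$$

**Corollary 11** *The total variation distance between $P$ and $\tilde P$ is $o(1)$.*

**Proof:** The distance is at most the $\tilde P$-probability that some vertex is frozen. Fix a regular $\pi$. Each question in $\pi$ defines two extended chains, so there are at most $2n^4$ such chains, and they do not depend on $K$. A vertex is frozen only if one of them is not good for $K$. By Lemma 10 and Proposition 8, these cliques have $\nu_\pi$-measure at most $4n^{-2}+O(L^{-41})$. Average over $\pi$ with respect to $Q$, and recall that irregular transcripts have $\tilde P$-probability $o(1)$. □

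We can now prove Theorem 1.

**Proof:** Assume first that the algorithm is proper. Part (c) follows from (8) and Corollary 11. (For this part take $\gamma=1/2$, so that the constant depends only on $c$.) For (a) and (b), it suffices to show that the bad event has $\nu_\pi$-measure $o(1)$, uniformly over regular $\pi$.

For (a), Lemma 10 bounds the measure of the cliques that meet the list by $n^{1/2-\gamma}M\rho n^{1/r}\le Mn^{-\gamma/2}$.

For (b), replace $z$ by its positive part. Write it as $z'+z''$, where $z''$ consists of the coordinates larger than $Lq$. Then $\|z''\|_1\le1/(Lq)$, so $\langle z'',\theta\rangle$ has integral at most $M/L$. Thus $\langle z'',\theta\rangle\le L^{-1/2}$ outside a set of measure $o(1)$. Flatness with $y=\sqrt\lambda\,z'$ gives $\langle z',\theta\rangle\le\sqrt\lambda$ outside a set of measure $o(1)$. Since $\sqrt\lambda<\sqrt{\lambda_*}+\gamma$, this proves (b).

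Now consider any row algorithm of load $T\le n^{1/300}$, and make it proper as follows. Before a question to $v$, abort if $\mu(R_v)<2^{-L/2}$. Otherwise, if one of the two parts has measure less than $2^{-L}$, enlarge it at the expense of the other part to a measure between $2^{-L}$ and $2^{1-L}$. Keep both parts independent of coordinate $v$, and abort if the row falls in the enlarged part. Unless it aborts, the new algorithm has the same transcript as the old one.

Under $Q$, an abort of the second kind has probability at most $n^42^{1-L/2}$. For the first kind, fix $v$ and all other rows. The possible final sets $R_v$ of the original algorithm partition $\{\pm1\}^n$ into at most $2^T$ parts. So the final set has measure less than $2^{-L/3}$ with probability at most $2^{T-L/3}=o(1/n)$. If its measure is at least $2^{-L/3}$, then $v$ causes no abort of the first kind, since the enlargements remove measure at most $n^42^{1-L}$ from $R_v$.

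Hence an abort has probability $o(1)$ under $Q$. By part (c) for the new algorithm, it also has probability $o(1)$ under $P$. All three conclusions therefore transfer to the original algorithm. □

## 4 A matching algorithm

Call $\langle y,1_K\rangle/|y|$ the *strength* of a nonzero vector $y$. The algorithm for Theorem 2 has two phases. The first follows the recursion of Deshpande and Montanari (2015), arranged so that a row is always independent of the weights applied to it. The second is a filtering procedure in the spirit of Dekel et al. (2014).

Fix $c'<c$ close to $c$, with $c'>1/\sqrt e$ if $c>1/\sqrt e$. Define $a_0=c'$ and $a_{t+1}=c'e^{a_t^2/2}$. If $c<1/\sqrt e$, then $a_t^2$ increases to the smaller root of $\lambda=c'^2e^\lambda$. If $c>1/\sqrt e$, then $a_t$ grows at least geometrically, because $e^x\ge ex$.

Fix a large constant $t_0$, and an integer $g=O(t_0)$ with $c\sqrt{1-(t_0+1)/g}>c'$. Divide the vertices into $g$ nearly equal groups, and reserve one group for the second phase.

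**The weighting phase.** For $t=0,\dots,t_0$ and every family $\mathcal A$ of $g-1-t_0+t$ unreserved groups, compute a vector $y^{\mathcal A}$. It is supported on the groups in $\mathcal A$ and depends only on their rows.

1. If $t=0$, let $y^{\mathcal A}$ be the indicator of these groups.
2. If $t\ge1$ and $v$ belongs to a group $G\in\mathcal A$, let $y'=y^{\mathcal A\setminus\{G\}}$ and set $y^{\mathcal A}_v=\varphi_t(\langle y',X_v\rangle/|y'|)$.

Here $\varphi_t$ is a positive step function with finitely many steps, chosen below. The number of families is constant, so each row is asked $O(1)$ questions.

**The filtering phase.** Take disjoint batches $V_0,V_1,\dots$ from the reserved group, with $|V_i|=\lfloor n/(2^{i+2}g)\rfloor$. Let $s_i=2^ia_{t_0}$. Start with $i=0$ and with the vector $y$ computed for $t=t_0$.

1. Ask each $v\in V_i$ whether $\langle y,X_v\rangle\ge s_i|y|/2$. Let $S$ be the set of vertices that say yes. If $S$ is empty, report failure.
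2. If $s_i<\ln n$, set $y=1_S$, increment $i$, and return to step 1.
3. Otherwise, ask every vertex whether it has arcs to all members of $S$ other than itself. Output the vertices that say yes.

We now prove Theorem 2.

**Proof:** We show by induction that, for suitable $\varphi_t$, the strengths at level $t$ converge in probability to a constant $b_t\ge a_t$. Let $\alpha_t=(g-1-t_0+t)/g$, so that $c\sqrt{\alpha_t}>c'$. With high probability every group contains $(1+o(1))k/g$ clique vertices. Thus $b_0=c\sqrt{\alpha_0}$.

For $t\ge1$, condition on $K$ and $y'$. The rows of $G$ are independent. The vector $y'$ has $\Theta(n)$ nonzero entries, all lying between two positive constants. By the central limit theorem, the argument of $\varphi_t$ is asymptotically a standard normal variable $Z$ if $v\notin K$, and $Z+b_{t-1}$ if $v\in K$. The law of large numbers, applied in each group, gives
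$$b_t=c\sqrt{\alpha_t}\;\frac{E\varphi_t(Z+b_{t-1})}{\sqrt{E\varphi_t(Z)^2}}.$$
For the function $e^{b_{t-1}x}$ the fraction equals $e^{b_{t-1}^2/2}$. A close enough step function therefore gives $b_t>c'e^{b_{t-1}^2/2}\ge a_t$. This also shows that the final strength exceeds $a_{t_0}$ with high probability. Taking $c'$ close to $c$ and $t_0$ large proves (b).

For (a), suppose that $y$ has strength at least $s_i$ when batch $V_i$ is examined. Given $K$, the rows of this batch are independent of each other and of $y$. By Hoeffding's inequality, each of them is misclassified with probability at most $e^{-s_i^2/8}$. There are only $O(\log\log n)$ batches. So by Chernoff bounds, with high probability every such step has
$$|S\cap K|\ge\frac{k}{2^{i+3}g},\qquad|S|\le2ne^{-s_i^2/8}+O(\sqrt n).$$
The strength of $1_S$ is then
$$\Omega\Big(\frac{\min\{e^{s_i^2/16},\,n^{1/4}\}}{2^ig}\Big),$$
with an implicit constant that depends only on $c$. Recall that $g=O(t_0)$, while $s_0$ grows at least geometrically in $t_0$. Hence, if $t_0$ is large enough, this strength is at least $s_{i+1}$ whenever $s_i<\ln n$.

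In the last batch $s_i\ge\ln n$, so with high probability no vertex is misclassified. Then $S=K\cap V_i$, and this set has at least $n^{1/3}$ vertices. The probability that some vertex outside $K$ has arcs to all of $K\cap V_i$ is at most $n2^{-n^{1/3}}+o(1)$. So the output is $K$ with high probability. The filtering phase asks each row at most two questions. □
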